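# A Tight Analysis of the Finite-Batch Floor of PPO with a Learned Linear Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Policy Optimization (PPO) trains its critic for many steps on the same rollouts that drive its actor. The closed-loop guarantee of Su et al. (2026) charges this reuse a stationarity floor of order $S_{\rm traj}/B$, where $B$ is the batch size and $S_{\rm traj}$ counts complete trajectories. We determine how much of that floor survives when the actor stepsize tends to zero. For realizable linear critics of dimension $d$, trained by $K$ steps of size $\beta$ per batch, the worst-case floor is, up to universal constants,

$$
u^2+(1-\lambda)\,xu,\qquad x=\min\Big\{1,\frac{(K-1)\beta}{B}\Big\},\quad u=\min\Big\{x,\frac dB\Big\},
$$

where $\lambda$ is the GAE parameter. The order $S_{\rm traj}/B$ is attained by two-step problems. It improves at least quadratically for tabular critics and for $\lambda=1$. Freezing the advantages removes the first term but leaves the second. On a prefix tree, recomputing them sends PPO almost surely to the worst policy in its class, even with exponentially large batches.

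## 1 Introduction

PPO with clipping (Schulman et al., 2017) is a standard method for control and for fine-tuning language models. Rollouts are expensive, so each batch supports many updates of both the actor and the critic. The original algorithm computes advantages once per batch. Another common choice is to recompute them as the critic improves (Andrychowicz et al., 2021).

Clipping and KL control limit how far the actor moves on a batch. They place no limit on how closely the critic fits it.

**Existing Gap.** Su et al. (2026) analyze the coupled process with recomputed advantages and Monte Carlo critic targets. They control reuse by uniform convergence, which leaves a floor of order $\min\{1,S_{\rm traj}/B\}$. For tabular critics they replace $S_{\rm traj}$ by a polynomial in the numbers of states and actions, up to a logarithm. Neither floor decreases with the actor stepsize or with the amount of reuse. They prove no lower bound, which leaves open whether these floors belong to the algorithm or only to the proof.

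**Technical Challenges.** There are three obstacles to a sharp answer. *First*, the critic can stay inaccurate while its errors average out, so bounding its tracking error is too crude. *Second*, it acts on the actor in two ways: through correlation with the current batch, and through a mean error carried between batches. *Third*, a biased update does not imply a floor. A lower bound must show that the stochastic process spends most of its time away from stationary points.

**Contributions and Results.**

**1. An upper bound governed by the critic alone.** Theorem 1 gives a floor with no dependence on the horizon, the number of trajectories, the actor dimension, or the critic's conditioning.

**2. A matching lower bound.** Theorem 2 shows that this floor is tight simultaneously in $B,K,\beta,d$ and $\lambda$. The examples satisfy the hypotheses of Su et al., with KL budget and coupling coefficient tending to zero.

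**3. The effect of recomputing advantages.** Theorem 4 determines the floor for frozen advantages up to a logarithm. Proposition 5 gives one problem on which the two implementations converge to opposite extremes.

**Scope and limitations.** The upper bounds require a linear critic and a Lipschitz score, neither of which Su et al. assume. We study slow actors, for which clipping is inactive, and make no claim about the tightness of their clipping or policy-drift terms. Numerical constants are not optimized.

## 2 Preliminaries and Problem Formulation

### 2.1 Finite-Horizon Episodic Setting

Consider a finite undiscounted MDP with horizon $H$, time-indexed states, rewards $r_h=r(s_h,a_h)$, and terminal value zero. Write

$$
G_h=\sum_{j=h}^{H-1}r_j,\qquad J(\theta)=\frac1H\mathbb E_\theta G_0,\qquad z_h=\nabla_\theta\log\pi_\theta(a_h\mid s_h).
$$

The critic is $V_w(s)=\phi(s)^\top w$, with $V_w(s_H)=0$. It is *tabular* if $\phi(s)$ is the coordinate vector $\mathbf e_s$. Generalized advantage estimation (GAE) uses

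$$
\widehat A_h(w)=\sum_{j=h}^{H-1}\lambda^{j-h}\big(r_j+V_w(s_{j+1})-V_w(s_j)\big),\qquad \lambda\in[0,1].
$$

### 2.2 Actor–Critic Protocol

We use the protocol of Su et al. with whole-trajectory minibatches. Epoch $n=0,\dots,N-1$ draws $B$ independent trajectories under $\vartheta_n=\theta_{nK}$ and makes $K$ joint updates. Put $T=NK$.

Update $t$ draws $m\ge1$ stored trajectories uniformly with replacement. The critic takes a gradient step of size $\beta$ on the minibatch average of $H^{-1}\sum_h(V_w(s_h)-G_h)^2$. Simultaneously, the actor takes an ascent step of size $\eta$ on the minibatch average of

$$
\frac1H\sum_h\min\big\{\varrho_h\widehat A_h,\ \operatorname{clip}(\varrho_h,1-\delta,1+\delta)\widehat A_h\big\},
\qquad \varrho_h=\frac{\pi_\theta(a_h\mid s_h)}{\pi_{\vartheta_n}(a_h\mid s_h)}.
$$

By default the advantages are *recomputed*, so $\widehat A_h=\widehat A_h(w_t)$. The *frozen* variant uses $\widehat A_h(w_{nK})$. Throughout,

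$$
0<\delta<1,\qquad 0<\beta\le1/8,\qquad 0<K\eta\le\delta/16 .
$$

### 2.3 Objective of the Analysis and Assumptions

**Assumption 1 (Regular policy).** Action probabilities are bounded away from zero. The score has norm at most one and is Lipschitz in $\theta$.

**Assumption 2 (Realizable critic).** The features have dimension at most $d$ and norm at most one. For every $\theta$, we have $V^{\pi_\theta}=V_{w^\star(\theta)}$ and

$$
\Sigma_\theta:=\frac1H\sum_h\mathbb E_\theta\,\phi(s_h)\phi(s_h)^\top\succeq\mu I,
$$

where $\mu>0$ does not depend on $\theta$.

**Assumption 3 (Bounded values).** Every trajectory has $|G_h|\le1$. Every realization of the run has $|V_{w_t}(s)|\le1$ for all $t,s$.

Assumption 3 normalizes the boundedness premise of Su et al. We verify it for each example. Define

$$
\bar G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2 .
$$

The *floor* of an instance is $\limsup_{\eta\to0}\limsup_{N\to\infty}\bar G_T$. Let $\mathsf F$ be its supremum over instances of any horizon satisfying Assumptions 1–3. Let $\mathsf F^{\rm fr}$ be the same quantity for frozen advantages.

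## 3 Main Results

Set

$$
x=\min\Big\{1,\frac{(K-1)\beta}B\Big\},\qquad u=\min\Big\{x,\frac dB\Big\},\qquad \Phi=u^2+(1-\lambda)xu,
$$

$$
\mathcal E=\frac1{\eta T}+\frac1{\beta T}+K\eta+\frac\eta\beta .
$$

The letter $c$ denotes a positive universal constant. Proofs are in the appendices.

### 3.1 The Floor under Batch Reuse

**Theorem 1 (Finite-time upper bound).** Under Assumptions 1–3,

$$
\bar G_T\le b^2+C\mathcal E,\qquad b=16u+8\min\big\{\sqrt{(1-\lambda)xu},\ \Lambda u\big\}.
$$

Here $C$ depends only on the instance and $\lambda$. One may take $\Lambda=\mu^{-1/2}$ in general and $\Lambda=1$ for tabular critics. In particular, $b^2\le320\,\Phi$.

**Theorem 2 (Tightness).** For $B,d\ge40$,

$$
c\,\Phi\le\mathsf F\le320\,\Phi .
$$

The lower-bound instances have a scalar actor. For all small $\eta$ they satisfy the hypotheses of the synchronous theorem of Su et al., with KL budget $O(\eta)$ and coupling coefficient $O(\eta^2)$.

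If also $(K-1)\beta\ge40$, the worst-case floor among tabular instances lies between $cu^2$ and $576u^2$.

**Corollary 3 (Heavy reuse).** Suppose $B\ge40$ and $(K-1)\beta\ge B$.

1. For $\lambda<7/8$ and every integer $1\le D\le B$, some instance with $H=2$ and $S_{\rm traj}=8D+4$ has floor at least $c\,S_{\rm traj}/B$.
2. For $d\ge40$ and sufficiently small $\varepsilon$, a batch size of order $d/\sqrt\varepsilon+(1-\lambda)d/\varepsilon$ is necessary and sufficient for $\mathsf F\le\varepsilon$.

**Reading the bounds.** Up to constants, $x$ bounds the influence of any trajectory on its own fitted values, and $u$ bounds the average influence. The term $u^2$ arises because a recomputed baseline absorbs part of the return from which it is subtracted. The term $(1-\lambda)xu$ arises because regression on whole trajectories is biased at finite $B$, and GAE bootstraps from the biased values.

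Thus no bound that is uniform over the class of Su et al. can have a floor of smaller order than $\min\{1,S_{\rm traj}/B\}$. The hard instances depend on $B$, and for linear critics they must: on a fixed instance, Theorem 1 gives $O(B^{-2})$.

**Practical implications.** Suppose $d\ge B$, and make $E$ passes over each batch, so that $K=EB/m\ge2$. Then $\Phi$ has order $\min\{1,E\beta/m\}^2$. In this regime, enlarging the batch at fixed $E,m,\beta$ does not reduce the worst-case floor. Raising $\beta$ improves the coupling condition of Su et al., but it increases this floor.

### 3.2 Frozen and Recomputed Advantages

**Theorem 4 (Frozen advantages).** For $B,d\ge2$,

$$
c\,(1-\lambda)xu\le\mathsf F^{\rm fr}\le64(1+\log K)(1-\lambda)xu .
$$

At $\lambda=1$ the frozen floor is zero. So is the coupling coefficient of Su et al. Recomputation can nevertheless reverse the direction of learning.

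**Proposition 5 (Convergence to the worst policy).** Consider the full prefix tree of depth $H$ with actions $\pm1$ and final reward $(2a_{H-1}-a_0)/3$. Use $\lambda=1$, a tabular critic initialized at zero, and the policy $\pi_\theta(a\mid s)=\frac12(1+\frac a2\tanh\theta)$. Suppose

$$
2\le B\le\tfrac1{16}(4/3)^{H-1},\qquad K\beta\ge8HB .
$$

For every $\theta_0$ and all sufficiently small $\eta$, recomputed advantages give $J(\theta_t)\to\inf J$ almost surely. Frozen advantages give $J(\theta_t)\to\sup J$ almost surely.

## 4 Related Work

**Theory of PPO.** The protocol, and the policy in Proposition 5, come from Su et al. (2026). Jin et al. (2024) and Döring et al. (2026) take the advantage bias as an input. Dai et al. (2026) allow a critic that is frozen during the inner loop, and note that updating it on reused data falls outside their analysis. With fresh samples and a realizable critic, actor–critic methods have no such floor (Olshevsky and Gharesifard, 2023).

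| Work | Critic treatment | Finite-batch effect of the critic |
|---|---|---|
| Jin et al.; Döring et al. | Advantage bias is an input | Not derived |
| Dai et al. | Frozen within each batch | Not derived |
| Su et al. | Trained on the reused batch | Upper bound by uniform convergence |
| This work | Linear, trained on the reused batch | Matching upper and lower bounds |

**Bias from fitted values.** It is known that fitting a baseline on the current batch biases the policy gradient (Schulman et al., 2016; Kota et al., 2017; Tucker et al., 2018). Tucker et al. observe that early stopping and model size control this bias, but give no bound. The factor $1-1/n$ for an $n$-sample mean baseline, which Lemma A.3 extends, is standard. Our second lower bound amplifies the every-visit Monte Carlo bias of Singh and Sutton (1996).

**Statistical tools.** Lemma A.2 combines replace-one stability of gradient descent (Hardt et al., 2016) with the classical interpretation of total leverage as degrees of freedom (Efron, 2004). The correction in Appendix B is an orthogonal score in the sense of Chernozhukov et al. (2018). Newey and Robins (2018) study related biases of static two-step estimators. To our knowledge, the matching bounds for the closed PPO loop are new.

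## 5 Concluding Discussion

For linear critics, the finite-batch floor of slow-actor PPO is determined by how closely the critic can fit one batch. Tightening the trust region does not remove it. The corresponding law for nonlinear critics remains open, as does the need for the logarithm in Theorem 4.

## Appendix Contents and Proof Guide

Appendix A contains the common lemmas and Appendix B the upper bounds. Appendices C and D construct the two lower bounds, which Appendix E assembles. Appendix F proves Proposition 5. Constants in $O(\cdot)$ never depend on $\eta$ or $N$.

## A Useful Lemmas

For a trajectory $\tau$, let $X$ have rows $\phi(s_h)^\top/\sqrt H$ and let $Y=(G_h/\sqrt H)_h$. Then $\|X\|_F\le1$, and the critic gradient is $\Xi(w;\tau)=2X^\top(Xw-Y)$.

With $\varepsilon_j=G_j-V_w(s_j)$ and $\varepsilon_H=0$, the temporal-difference residual equals $\varepsilon_j-\varepsilon_{j+1}$. Hence

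$$
\widehat A_h=\varepsilon_h-(1-\lambda)\sum_{j>h}\lambda^{j-h-1}\varepsilon_j ,
$$

so $|\widehat A_h|\le4$ along the run. The on-policy actor direction is

$$
\Psi_\theta(w;\tau):=\frac1H\sum_hz_h\widehat A_h=\frac1H\sum_j(z_j-\zeta_j)\big(G_j-V_w(s_j)\big),\tag{1}
$$

where $\zeta_j=(1-\lambda)\sum_{h<j}\lambda^{j-h-1}z_h$. The scores are martingale differences, so

$$
\|\zeta_j\|\le1,\qquad \mathbb E_\theta\|\zeta_j\|^2\le1-\lambda.\tag{2}
$$

Put $M_\theta=H^{-1}\sum_j\mathbb E_\theta\,\zeta_j\phi(s_j)^\top$. For fixed $w$, the policy-gradient identity and the Markov property give

$$
\mathbb E_\theta\Psi_\theta(w;\tau)=\nabla J(\theta)+M_\theta(w-w^\star),\qquad
\mathbb E_\theta\Xi(w;\tau)=2\Sigma_\theta(w-w^\star).\tag{3}
$$

There are finitely many trajectories, so $J,\nabla J,M_\theta,\Sigma_\theta,\Sigma_\theta^{-1}$ and $w^\star$ are bounded and Lipschitz in $\theta$.

Let $\mathbb E_n$ condition on the history before batch $n$, whose trajectories are $\tau_1,\dots,\tau_B$. Define the full-batch iterates

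$$
\bar w_0=w_{nK},\qquad \bar w_{k+1}=\bar w_k-\frac\beta B\sum_{i=1}^B\Xi(\bar w_k;\tau_i).
$$

Because $\Xi$ is affine, $\bar w_k$ is the mean of $w_{nK+k}$ over the minibatch draws. In particular $|V_{\bar w_k}|\le1$. Define the mean directions

$$
f_n^{\rm a}=\frac1K\sum_{k<K}\mathbb E_n\Psi_{\vartheta_n}(\bar w_k;\tau_1),\qquad
f_n^{\rm c}=\frac1K\sum_{k<K}\mathbb E_n\Xi(\bar w_k;\tau_1).
$$

For frozen advantages, replace $\bar w_k$ by $\bar w_0$ in $f_n^{\rm a}$. Write $\operatorname{Av}[y_n]=N^{-1}\sum_{n<N}\mathbb Ey_n$.

**Lemma A.1 (Long-run balance).** Clipping is never active. Let $U$ be bounded with a bounded Lipschitz gradient, and let $\chi$ be bounded and Lipschitz. Then

- (a) $\operatorname{Av}\langle\nabla U(\vartheta_n),f^{\rm a}_n\rangle=O(\mathcal E)$;
- (b) $\operatorname{Av}\langle\chi(\vartheta_n),f^{\rm c}_n\rangle=O(\mathcal E)$;
- (c) $\bar G_T=\operatorname{Av}\|\nabla J(\vartheta_n)\|^2+O(\mathcal E)$.

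The constants depend only on the instance, $U$ and $\chi$.

*Proof.* Suppose $\|\theta_{nK+k}-\vartheta_n\|\le8k\eta$. Every log-ratio is then at most $\delta/2$ in absolute value, so every ratio lies in $(1-\delta,1+\delta)$. The next direction is unclipped and has norm at most $8$. Induction gives the displacement bound for all $k\le K$, which implies (c).

Each product of a ratio and a score differs from the score at $\vartheta_n$ by $O(K\eta)$. Since $\Psi$ is affine in $w$ and the batch is exchangeable,

$$
\mathbb E_n[\vartheta_{n+1}-\vartheta_n]=K\eta f^{\rm a}_n+O(K^2\eta^2).
$$

Expand $U(\vartheta_{n+1})-U(\vartheta_n)$ to first order, sum over $n$, and divide by $\eta T$. This proves (a).

Similarly, $\mathbb E_n[w_{(n+1)K}-w_{nK}]=-K\beta f_n^{\rm c}$. Also $\mu\|w_t\|^2\le w_t^\top\Sigma_\theta w_t\le1$. Summation by parts therefore gives

$$
\sum_n\langle\chi(\vartheta_n),w_{(n+1)K}-w_{nK}\rangle=O(1+\eta T).
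$$

Take expectations and divide by $\beta T$ to obtain (b). ∎

**Lemma A.2 (Self-influence).** Let $\bar w'_k$ be the full-batch iterates after replacing $\tau_1$ by an independent copy $\tau_0$. Write $X_i=X(\tau_i)$. For $k<K$, the quantity $\Delta_k=\|X_1(\bar w_k-\bar w_k')\|$ satisfies

$$
\Delta_k\le8x,\qquad \mathbb E_n\Delta_k\le8u,\qquad \mathbb E_n\Delta_k^2\le64xu .
$$

*Proof.* Put $P=I-\frac{2\beta}B\sum_{i=0}^BX_i^\top X_i$, so that $0\preceq P\preceq I$. Write each recursion as a sum over all $B+1$ trajectories, minus the omitted one. Subtracting gives

$$
\bar w_{k+1}-\bar w'_{k+1}=P(\bar w_k-\bar w'_k)+\frac{2\beta}B\Big[X_0^\top(X_0\bar w_k-Y_0)-X_1^\top(X_1\bar w_k'-Y_1)\Big].
$$

Both residual vectors have norm at most $2$. Define

$$
\ell_i=\frac{2\beta}B\sum_{j=0}^{K-2}\|X_iP^{j/2}\|_F^2 .
$$

Unroll the recursion and use $2\|X_1P^jX_i^\top\|\le\|X_1P^{j/2}\|_F^2+\|X_iP^{j/2}\|_F^2$. The result is $\Delta_k\le\ell_0+3\ell_1$.

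Each $\ell_i$ is at most $2(K-1)\beta/B$, and Assumption 3 gives $\Delta_k\le2$. Hence $\Delta_k\le8x$. Moreover,

$$
\sum_{i=0}^B\ell_i=\sum_{j=0}^{K-2}\operatorname{tr}\big(P^j(I-P)\big)=\operatorname{tr}(I-P^{K-1})\le d .
$$

By exchangeability, $\mathbb E_n\Delta_k\le4d/(B+1)$. The remaining claims follow. ∎

For $t\in[0,1]$ define $\operatorname{fit}(t)=K^{-1}\sum_{k<K}\big(1-(1-t)^k\big)$. For $K\ge2$,

$$
\tfrac14\min\{1,(K-1)t\}\le\operatorname{fit}(t)\le\min\{1,\tfrac12(K-1)t\},\qquad 1-\operatorname{fit}(t)\le\frac1{Kt}.\tag{4}
$$

For the lower bound, concavity in $k$ gives $\operatorname{fit}(t)\ge\frac12(1-e^{-(K-1)t})$. The other bounds follow from Bernoulli's inequality and the geometric series.

**Lemma A.3 (State reweighting).** Suppose $\phi(s)=c_s\mathbf e_s$, and either $\lambda=1$ or $H=1$. Let $p_s$ be the probability of visiting $s$ under $\vartheta_n$, and let $h(s)$ be its time index. With recomputed advantages,

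$$
f_n^{\rm a}=\frac1H\sum_sp_s\,\omega_s\,\mathbb E_{\vartheta_n}[z_{h(s)}G_{h(s)}\mid s],\qquad
\omega_s=1-\mathbb E\frac{\operatorname{fit}(t_sn_s)}{n_s},
$$

where $t_s=2\beta c_s^2/(HB)$ and $n_s\sim1+\operatorname{Bin}(B-1,p_s)$.

*Proof.* Here $\zeta_j=0$. Condition on the set of trajectories visiting $s$, and suppose it contains $\tau_1$ and has size $n_s$. Then $V_{\bar w_k}(s)$ is a convex combination of $V_{\bar w_0}(s)$ and the visitors' mean return. The weight on the mean is $1-(1-t_sn_s)^k$.

The score of $\tau_1$ at $s$ has mean zero and is independent of the other returns. Only the return of $\tau_1$ therefore contributes to the expectation of (1). Averaging over $k$ and $n_s$ proves the formula. ∎

## B Upper Bounds

### B.1 Proof of Theorem 1

**Step 1: cancel the population error of the critic.** Put $Q_\theta=M_\theta\Sigma_\theta^{-1}$ and $\widetilde\Psi=\Psi_\theta-\frac12Q_\theta\Xi$. By (3), $\mathbb E_\theta\widetilde\Psi(w;\tau)=\nabla J(\theta)$ for every fixed $w$.

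Let $v$ be a unit vector. With $j$ uniform, $\phi(s_j)^\top Q_\theta^\top v$ is the least-squares projection of $v^\top\zeta_j$ onto the features. By (2),

$$
\mathbb E_\theta\|XQ_\theta^\top v\|^2=v^\top M_\theta\Sigma_\theta^{-1}M_\theta^\top v\le1-\lambda.\tag{5}
$$

This implies $\|XQ_\theta^\top v\|\le\|Q_\theta^\top v\|\le\mu^{-1/2}$. For tabular features the projection is a conditional expectation, so $\|XQ_\theta^\top v\|\le1$.

**Step 2: bound the dependence on the batch.** Take $\theta=\vartheta_n$. Since $\bar w'_k$ is independent of $\tau_1$, we have $\mathbb E_n\widetilde\Psi(\bar w_k';\tau_1)=\nabla J(\theta)$. By (1),

$$
\big|v^\top\big(\widetilde\Psi(\bar w_k;\tau_1)-\widetilde\Psi(\bar w'_k;\tau_1)\big)\big|\le\big(2+\|X_1Q_\theta^\top v\|\big)\Delta_k .
$$

Apply Lemma A.2, treating the second summand either by its uniform bound $\Lambda$ or by Cauchy–Schwarz and (5). Averaging over $k$ yields

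$$
\big\|f_n^{\rm a}-\tfrac12Q_{\vartheta_n}f_n^{\rm c}-\nabla J(\vartheta_n)\big\|\le b.\tag{6}
$$

**Step 3: close the loop.** Use Lemma A.1 with $U=J$ and $\chi=\frac12Q_\theta^\top\nabla J$. It gives

$$
\operatorname{Av}\big\langle\nabla J,\ f_n^{\rm a}-\tfrac12Qf_n^{\rm c}\big\rangle=O(\mathcal E).
$$

By (6), the inner product is at least $\|\nabla J\|^2-b\|\nabla J\|\ge\frac12(\|\nabla J\|^2-b^2)$. Lemma A.1(c) gives the theorem. Finally, Cauchy–Schwarz gives $b^2\le(16^2+8^2)\Phi$. ∎

### B.2 The Upper Bound in Theorem 4

Evaluate all population quantities at $\vartheta_n$. Put $P=I-2\beta\Sigma$ and

$$
\alpha_k=\Sigma^{1/2}(\mathbb E_n\bar w_k-w^\star),\qquad y_k=\Sigma^{-1/2}\,\mathbb E_n[X_1^\top X_1(\bar w_k-\bar w'_k)].
$$

Cauchy–Schwarz and Lemma A.2 give $\|y_k\|^2\le64xu$ for $k<K$. The iterate $\bar w_k'$ has the law of $\bar w_k$ and is independent of $\tau_1$. Thus (3) gives $\alpha_{k+1}=P\alpha_k-(I-P)y_k$.

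Unrolling, and using $\alpha_K-\alpha_0=-K\beta\Sigma^{1/2}f_n^{\rm c}$, we obtain

$$
\alpha_0=K\beta(I-P^K)^{-1}\Sigma^{1/2}f_n^{\rm c}-\sum_{k<K}W_ky_k,\qquad
W_k=P^{K-1-k}\Big(\sum_{i<K}P^i\Big)^{-1}.
$$

These matrices satisfy $0\preceq W_k\preceq I/(K-k)$ and $\sum_kW_k=I$. Hence

$$
\Big\|\sum_kW_ky_k\Big\|^2\le\sum_ky_k^\top W_ky_k\le64xu(1+\log K).
$$

For frozen advantages, $f_n^{\rm a}=\nabla J+M\Sigma^{-1/2}\alpha_0$, and (5) gives $\|M\Sigma^{-1/2}\|^2\le1-\lambda$. So (6) holds with $b^2=64(1+\log K)(1-\lambda)xu$ and with $K\beta M(I-P^K)^{-1}$ in place of $Q/2$. That matrix is bounded and Lipschitz in $\theta$, so Step 3 applies. ∎

## C A One-Step Example with Floor $\Omega(u^2)$

Assume $K\ge2$ and $B,d\ge40$. Write $\tilde x=(K-1)\beta/B$ and $D=d-1$.

**Step 1: the instance.** Take $H=1$, actions $\pm1$, and reward equal to the action.

- State $0$ has probability $1/2$, feature $D^{-1/2}\mathbf e_0$, and mean action $\frac12\sin\theta$.
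- Each state $j=1,\dots,D$ has probability $1/(2D)$, feature $\mathbf e_j$, and mean action $\frac12\cos\theta$.

Then $J=\frac14(\sin\theta+\cos\theta)$ and $\Sigma_\theta=I/(2D)$. The scores are at most one in absolute value, and the values are realizable. Start the critic at zero. Each update replaces a value by a convex combination of that value and some rewards, so Assumption 3 holds.

**Step 2: rare states are downweighted.** Lemma A.3 gives $f_n^{\rm a}=\frac14(\omega_0\cos\vartheta_n-\omega_1\sin\vartheta_n)$. Since $\mathbb En_1\le1+B/d$, (4) and Jensen's inequality give

$$
1-\omega_1\ge\frac14\mathbb E\min\{1/n_1,2\tilde x\}\ge\frac1{4\,(\mathbb En_1+1/(2\tilde x))}\ge\frac u{10}.
$$

For the common state, $\mathbb E[1/n_0]\le2/B$, so

$$
1-\omega_0\le\min\{2/B,\ \tilde x/D\}\le u/20 .
$$

If $(K-1)\beta\ge40$, then $2/B\le u/20$ by itself. In that case the bound also holds with the tabular feature $\mathbf e_0$.

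**Step 3: compute the floor.** Let $|\omega|^2=\omega_0^2+\omega_1^2\le2$, and put

$$
\xi=\frac{\omega_0\cos\theta-\omega_1\sin\theta}{|\omega|},\qquad \xi_\perp=\frac{\omega_1\cos\theta+\omega_0\sin\theta}{|\omega|}.
$$

Lemma A.1(a) with $U=\omega_0\sin\theta+\omega_1\cos\theta$ gives $\operatorname{Av}\xi^2=O(\mathcal E)$. Also $\xi^2+\xi_\perp^2=1$ and

$$
4|\omega|J'=(\omega_0+\omega_1)\xi+(\omega_1-\omega_0)\xi_\perp .
$$

The floor therefore equals $(\omega_0-\omega_1)^2/(16|\omega|^2)$, which is at least $u^2/12800$. ∎

## D An Example with Floor $\Omega((1-\lambda)xu)$

Assume $\lambda<1$ and $K,B,d\ge2$. We treat both advantage conventions together. Rare trajectories will bias some critic coordinates. Common trajectories share those coordinates, and GAE passes the bias to the actor.

Set $R=\max\{1,\lfloor(2-2\lambda)^{-1/2}\rfloor\}$, $L=R^2$ and $H=2L$. If $R>1$, then $L(1-\lambda)\le1/2$. In all cases, with $0^0=1$,

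$$
\tfrac18\le L(1-\lambda)\le1,\qquad \lambda^{L-1}\ge\tfrac12,\qquad 1-\lambda^L\ge L(1-\lambda)\lambda^{L-1}\ge\tfrac1{16}.\tag{7}
$$

**Step 1: a controlled walk.** Start from $S_0=0$. For $i<L$, let $S_{i+1}=S_i+a_i$ with $a_i=\pm1$, except that the walk stays put once $|S_i|=R$. Put

$$
\nu_i=1-i/L,\qquad \psi_i=\nu_i(1-S_i^2/R^2).
$$

Given $|v|\le1/8$, let the mean action be zero after absorption, and otherwise

$$
q_i=\frac vR\cdot\frac{1-S_i^2/R^2+\nu_{i+1}}{1-2v\nu_{i+1}S_i/R}.
$$

Before absorption, $Z_i=S_i/R+v\psi_i$ has increments

$$
Z_{i+1}-Z_i=\frac{1-2v\nu_{i+1}S_i/R}{R}\,(a_i-q_i).
$$

After absorption it is constant. It is therefore a martingale, and since $\psi_L=0$,

$$
\mathbb E[(S_L-S_i)/R\mid S_i]=v\psi_i.\tag{8}
$$

Direct calculation gives $|q_i|\le1/3$ and $0\le\partial_vq_i\le32/(9R)$. We will take $v$ to be one of

$$
v_1(\theta)=\tfrac18\sin R\theta,\qquad v_2(\theta)=\tfrac18\cos R\theta .
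$$

The score is then smooth, periodic, and at most $2/3$ in absolute value. The increment formula also gives

$$
\mathbb E[z_iS_L/R]=v'(\theta)\,b_i(\theta),\qquad b_i=\frac1R\,\mathbb E\big[\partial_vq_i\,(1-2v\nu_{i+1}S_i/R)\big]\ge0.\tag{9}
$$

Differentiating $\mathbb E[S_L/R]=v$ in $v$ shows that $\sum_ib_i=1$.

**Step 2: the instance.** Put

$$
\Gamma=\max\{1,Bx\},\qquad D=\min\{d-1,\lfloor\Gamma\rfloor\},\qquad \epsilon=\sqrt{D/\Gamma},\qquad \alpha=2^{-36}\epsilon x .
$$

Since $D\ge\frac12\min\{d,\Gamma\}$, we have $u/(2x)\le\epsilon^2\le1$.

The critic has coordinates $w^{(0)},\dots,w^{(D)}$ and starts at zero. The initial state selects one of the following $2D+1$ branches, where $1\le j\le D$. Unspecified rewards and features are zero. Outside the walks, actions are fair signs independent of $\theta$.

- *Noise branch $j$*, with probability $1/(3\Gamma)$. The first $L$ states have feature $\mathbf e_j$. Step $L-1$ pays $a_{L-1}$. The last $L$ states have feature $\mathbf e_j$ if that payment was $-1$.
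- *Decoy branch $j$*, with probability $1/(3D)$. The first $L$ steps run the walk with $v=v_2$. The environment then draws a sign $\varsigma$ with mean $S_L/R$. The last $L$ states have feature $\epsilon\varsigma\,\mathbf e_j$.
- *Reward branch*, with the remaining probability $p\ge1/3$. Put $c_0=(3p\Gamma)^{-1/2}\le1$. The first $L$ states have feature $c_0\mathbf e_0$. The last $L$ steps run the walk with $v=v_1$, with features $c_0\psi_i\mathbf e_0$ and rewards $\alpha(S_{i+1}-S_i)/R$.

**Step 3: verify the assumptions.** True values vanish on the noise and decoy branches. By (8), all values are realized by $w^\star=(\alpha v_1/c_0)\mathbf e_0$, and

$$
J'(\theta)=\frac{p\alpha}{16R}\cos R\theta.\tag{10}
$$

Each trajectory involves one critic coordinate. Its gradient in coordinate $j$ is $2(\mathsf aw^{(j)}-\mathsf y)$, where $\mathsf a=(X^\top X)_{jj}$ and $\mathsf y=(X^\top Y)_j$. For $j\ge1$, the pair $(\mathsf a,\mathsf y)$ has a law independent of $\theta$:

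| Trajectory | Probability | $(\mathsf a,\mathsf y)$ |
|---|---|---|
| Noise $j$, payment $+1$ | $1/(6\Gamma)$ | $(1/2,\ 1/2)$ |
| Noise $j$, payment $-1$ | $1/(6\Gamma)$ | $(1,\ -1/2)$ |
| Decoy $j$ | $1/(3D)$ | $(\epsilon^2/2,\ 0)$ |
| Any other | the remainder | $(0,\ 0)$ |

Since $|\mathsf y|\le\mathsf a\le1$, the bound $|w^{(j)}|\le1$ is invariant.

On the reward branch $|G_h|\le2\alpha$. Its pair in coordinate $0$ satisfies $c_0^2/2\le\mathsf a\le c_0^2$ and $|\mathsf y|\le2\alpha c_0$. Hence $c_0|w^{(0)}|\le4\alpha$ is invariant, and Assumption 3 holds.

Finally, $\Sigma_\theta$ is diagonal. Its entries are $5/(12\Gamma)$ for $j\ge1$, and its entry for $j=0$ lies in $[1/(6\Gamma),1/(3\Gamma)]$.

**Step 4: the critic has bias of order $x$.** Fix $j\ge1$. Let $\mathsf A=\sum_i\mathsf a_i$ and $\mathsf Y=\sum_i\mathsf y_i$ be the batch sums, and put $t=2\beta/B$. Then

$$
\bar w^{(j)}_k=(1-t\mathsf A)^k\,\bar w_0^{(j)}+g_k(\mathsf A)\mathsf Y,\qquad g_k(a)=t\sum_{l<k}(1-ta)^l.\tag{11}
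$$

Consequently,

$$
(f^{\rm c}_n)_j=\frac{\sigma}{K\beta}\big(w_{nK}^{(j)}-w_\infty\big),\qquad
\sigma=1-\mathbb E(1-t\mathsf A)^K>0,\quad w_\infty=\frac{\mathbb E[g_K(\mathsf A)\mathsf Y]}\sigma.\tag{12}
$$

The mean coordinate seen by a decoy trajectory is the affine function

$$
\mathsf m(w)=\frac1K\sum_{k<K}\mathbb E\big[\bar w_k^{(j)}\ \big|\ \bar w_0^{(j)}=w,\ \tau_1\text{ in decoy }j\big].
$$

For frozen advantages set $\mathsf m(w)=w$. Neither $\mathsf m$ nor $w_\infty$ depends on $j$ or $\theta$. We claim that

$$
\mathsf m(w_\infty)\ge2^{-20}x.\tag{13}
$$

The next calculation is valid unconditionally. For $i\ge2$, it is also valid conditionally on $\tau_1$ lying in decoy $j$, in which case $\mathsf y_1=0$. With $\mathsf A'=\mathsf A-\mathsf a_i$, the table gives

$$
\mathbb E[g_k(\mathsf A)\mathsf y_i]=\frac1{12\Gamma}\,\mathbb E\big[g_k(\mathsf A'+\tfrac12)-g_k(\mathsf A'+1)\big]\ge0,
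$$

because $g_k$ is nonincreasing on $[0,B]$. Moreover, $\mathbb E\mathsf A'\le\frac12+\frac{5B}{12\Gamma}\le1/x$. Thus $\mathsf A'+1\le3/x$ with probability at least $1/2$.

Suppose $k\ge1+(K-1)/16$. Since $x\le(K-1)t/2$, the integer $l_0=\lceil x/(8t)\rceil$ is at most $k-1$. For $0\le a\le\min\{B,3/x\}$ and $l\le l_0$, Bernoulli's inequality gives $(1-ta)^{l-1}\ge1/2$. Therefore

$$
-g_k'(a)=t^2\sum_{l=1}^{k-1}l(1-ta)^{l-1}\ge\frac{t^2l_0^2}4\ge\frac{x^2}{256}.
$$

Summing over at least $B/2$ indices $i$, we obtain for these $k$

$$
\mathbb E[g_k(\mathsf A)\mathsf Y]\ge\frac B2\cdot\frac1{12\Gamma}\cdot\frac{x^2}{1024}\ge2^{-15}\frac{Bx^2}\Gamma.\tag{14}
$$

Next, $\sigma\le2Bx/\Gamma$. If $x=1$, this holds because $\Gamma=B$. Otherwise it follows from $\sigma\le Kt\,\mathbb E\mathsf A=5K\beta/(6\Gamma)$ and $K\beta\le2Bx$. Hence $w_\infty\ge2^{-16}x$, which proves (13) for frozen advantages.

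For recomputed advantages, both terms of (11) contribute nonnegatively to $\mathsf m(w_\infty)$.

- If $(K-1)\beta\le1$, then $(1-t\mathsf A)^k\ge(1-2\beta)^{1/\beta}\ge1/16$ for $k<K$. The first term gives (13).
- Otherwise $\Gamma=Bx$ and $K\ge10$. Then (14) applies to at least half of the indices $k<K$, and the second term gives (13).

**Step 5: the mean actor direction.** Noise branches have zero scores, so $f_n^{\rm a}=f_n^{\rm dec}+f_n^{\rm rew}$. On decoy $j$, formula (1) becomes

$$
\Psi=\epsilon\,w^{(j)}\,\frac{1-\lambda^L}H\sum_{i<L}\lambda^{L-1-i}z_i\,\varsigma .
$$

A decoy trajectory affects the critic only through the constant pair $(\epsilon^2/2,0)$. Given its branch, its actions and sign are therefore independent of $\bar w_k$. By (9),

$$
f_n^{\rm dec}=\frac{\epsilon\,v_2'(\vartheta_n)\,\Omega(\vartheta_n)}{3HD}\sum_{j=1}^D\mathsf m\big(w_{nK}^{(j)}\big),\qquad
\Omega=(1-\lambda^L)\sum_{i<L}\lambda^{L-1-i}b_i.\tag{15}
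$$

The function $\Omega$ is smooth and periodic, and (7) gives $\Omega\ge1/32$.

On the reward branch, $\Psi(w^\star)$ contributes $J'$. By (1) and Step 3, replacing $w^\star$ by any of the iterates $\bar w_k$ changes $\Psi$ by at most

$$
5\alpha\,\Big|\frac1H\sum_h(z_h-\zeta_h)\frac{\phi_0(s_h)}{c_0}\Big|,
$$

where $\phi_0$ is feature coordinate $0$. The factors $\phi_0(s_h)/c_0$ lie in $[0,1]$ and are known before action $h$. Martingale orthogonality, (2) and (7) bound the mean of the absolute value by $H^{-1/2}+\sqrt{1-\lambda}\le2/R$. Together with (10), this gives

$$
|f_n^{\rm rew}|\le11\alpha/R.\tag{16}
$$

**Step 6: the actor stays away from stationary points.** Lemma A.1(a) with $U=v_2$, together with (16), gives

$$
\operatorname{Av}[v_2'f_n^{\rm dec}]\le11\alpha/8+O(\mathcal E).
$$

Apply Lemma A.1(b) with $\chi=(v_2')^2\Omega\,\mathbf e_j$. By (12), we may replace each $w_{nK}^{(j)}$ in this average by $w_\infty$, at a cost of $O(\mathcal E)$. Then (13), (15) and $H=2R^2$ yield

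$$
\frac{2^{-20}\epsilon x}{12288}\operatorname{Av}\sin^2(R\vartheta_n)\le\frac{11\alpha}8+O(\mathcal E).
$$

Our choice of $\alpha$ gives $\operatorname{Av}\sin^2(R\vartheta_n)\le\frac12+O(\mathcal E)$. By (10), the floor is at least

$$
\frac{\alpha^2}{2\cdot48^2R^2}\ \ge\ c\,(1-\lambda)\epsilon^2x^2\ \ge\ \frac c2(1-\lambda)xu.\tag{17}
$$

∎

## E Proofs of Theorem 2, Corollary 3 and Theorem 4

The upper bounds are in Appendix B. The lower bounds are trivial for $K=1$, when $x=0$. For $K\ge2$, take the larger of the floors from Appendices C and D to obtain $\mathsf F\ge c\Phi$. The tabular version of Appendix C gives the tabular claim. Appendix D gives the lower bound in Theorem 4.

It remains to check the hypotheses of Su et al. for the two instances used for $\mathsf F\ge c\Phi$. Assumptions 1–3 supply their smoothness, boundedness, variance, coverage and realizability premises. The critic loss is a strongly convex quadratic with Hessian $2\Sigma_\theta$ and a Lipschitz minimizer.

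Their stepsize condition is $\beta\le\min\{\mu_q/(2L_c^2),1/\mu_q\}$, where $\mu_q$ and $L_c$ are the growth and smoothness constants of that loss. In Appendix C, $\mu_q=L_c=1/D$. In Appendix D, we may take $\mu_q=1/(3\Gamma)$ and $L_c=5/(6\Gamma)$. Both choices allow every $\beta\le1/8$.

The proof of Lemma A.1 bounds every log-ratio by $8K\eta$, which is therefore a valid KL budget. Their coupling coefficient is a fixed multiple of $(\eta/\beta)^2$. Their remaining conditions hold for small $\eta$.

For Corollary 3(1), use Appendix D with $d=D+1$. Here $x=1$, $\Gamma=B$ and $R=1$. Each of the $2D+1$ branches has four trajectories, and (17) is at least a constant multiple of $\epsilon^2=D/B$. Part (2) is Theorem 2 with $x=1$. ∎

## F Proof of Proposition 5

Write $q=\frac12\tanh\theta$, so that $J=q/(3H)$ is increasing. Assumptions 1 and 2 are immediate. Critic updates are convex combinations, so Assumption 3 holds.

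**Step 1: the mean direction has the wrong sign.** The quantity $\mathbb E[z_hG_h\mid s_h]$ equals $-q'/3$ at the root, $2q'/3$ in the last layer, and zero elsewhere. All $B$ trajectories visit the root, so its weight in Lemma A.3 is at least $1-1/B\ge1/2$.

A last-layer state has $p_s\le(3/4)^{H-1}$. By (4),

$$
\omega_s\le\Pr(n_s\ge2)+1-\operatorname{fit}(t_s)\le B(3/4)^{H-1}+\frac{HB}{2K\beta}\le\frac18 .
$$

Thus $f_n^{\rm a}\le-q'(\vartheta_n)/(12H)$. With frozen advantages, (3) instead gives $f_n^{\rm a}=q'(\vartheta_n)/(3H)$.

**Step 2: change coordinates.** Clipping is inactive, so $\theta_{t+1}-\theta_t=\eta q'(\theta_t)\xi_t$. Here $\xi_t$ is the minibatch average of

$$
\frac1H\sum_h\frac{a_h\widehat A_h}{1+a_hq(\vartheta_n)}=\frac{\Psi_{\vartheta_n}}{q'(\vartheta_n)},
$$

which is uniformly bounded. Let $y(\theta)=\int_0^\theta ds/q'(s)$, an increasing bijection of $\mathbb R$. Since $|(\log q')'|\le2$,

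$$
y(\theta_{t+1})-y(\theta_t)=\eta\xi_t+O(\eta^2)
$$

uniformly in $\theta_t$.

For small $\eta$, the increments of $y(\vartheta_n)$ are therefore bounded and have conditional mean at most $-K\eta/(24H)$. The strong law for bounded martingale differences gives $y(\vartheta_n)\to-\infty$ almost surely. Hence $\theta_t\to-\infty$ and $J(\theta_t)\to\inf J$.

With frozen advantages the conditional mean is at least $K\eta/(6H)$. The same argument gives $J(\theta_t)\to\sup J$. ∎
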